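# Dimension-free ProtoNN: Compressed and Accurate Kernel Classifiers at the Size of a Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

ProtoNN (Gupta et al., 2017) predicts with a sparse projection, sparse prototypes and sparse labels. On several benchmarks it matches Gaussian-kernel SVMs that are hundreds of times larger. We determine how far such compression can go in the worst case. Every Gaussian-kernel predictor with margin $\gamma$ and no offset has a ProtoNN model with $\gamma^{-2-o(1)}$ nonzero parameters **in total** that preserves each confident decision with probability 0.99. The bound is independent of the input dimension, the training set size, the number of labels, the bandwidth and the diameter of the data. It is optimal, since even linear classifiers need $\Omega(\gamma^{-2})$ parameters. The same model has a nearly optimal number of prototypes and a nearly optimal projection dimension, and for SVMs and smooth kNN votes it is computed in polynomial time. Finally, no other positive radial kernel admits compression that is independent of the dimension.

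## 1. Introduction

A predictor on a microcontroller must fit in a few kilobytes. Kernel methods and k-Nearest Neighbor (kNN) rules instead store $n$ training points with $d$ features each. ProtoNN replaces these by prototypes in a learned low-dimensional space, with a hard budget on the number of nonzero parameters. Its authors analyze two Gaussian classes, with the projection and labels held fixed. The question behind their experiments has remained open: what budget suffices to match a kernel machine on arbitrary data?

Known results suggest a large budget. A machine of margin $\gamma$ can need $\gamma^{-2}$ support vectors and $\gamma^{-2}$ features, so a table of support vectors has $\gamma^{-4}$ entries. We show that the square root of this number suffices. The budget leaves only $\gamma^{-o(1)}$ parameters per prototype and per selected feature.

The construction rests on three ideas.

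a) *Localization.* We cover the confident region by balls whose local Taylor expansions have small total norm. A gate, absorbed into the prototypes, selects a ball after reading few coordinates.

b) *Degree reduction.* A monomial of degree $k$ costs $2^k$ prototypes, and the degrees needed are at least logarithmic in $1/\gamma$. We expand instead around a crude estimate of the query, obtained from a few dense random projections. All high-degree dependence moves into those projections, and the remaining degree is only about $\log^{1/3}(1/\gamma)$. This is the main new step.

c) *Spectral allocation.* One positive semidefinite matrix determines which directions to measure and how many nonzeros each receives.

## 2. Related Works

Earlier compression methods fall into three groups.

The first reduces the number of points. It includes reduced sets (Burges, 1996), learned prototypes (Kusner et al., 2014; Zhong et al., 2017) and kernel coresets (Phillips & Tai, 2020). Cotter et al. (2013) obtain the optimal $O(\gamma^{-2})$ support vectors, which take $O(d\gamma^{-2})$ numbers to store.

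The second uses random features and projections (Rahimi & Recht, 2007; Le et al., 2013; Arriaga & Vempala, 2006). For Gaussian kernel means with additive error $\gamma$, Mahabadi et al. (2026) improve on Wagner (2026) and reach query time $\tilde O(d+\gamma^{-2})$. This is the best bound we know for arbitrary bandwidth and diameter. It reads all $d$ coordinates and uses Hadamard transforms, so it is not a prototype model.

The third samples coordinates. Clarkson et al. (2012) estimate Gaussian kernel values this way when the data lie within a bandwidth of the origin. If the data lie within $R$ bandwidths, applying Maurey's sampling argument (Pisier, 1981) to Taylor features (Cotter et al., 2011) gives size $e^{O(R^2)}\gamma^{-2}$. That bound degrades in the nearest-neighbor regime, where $R$ is large. Herold et al. (2025) find an approximate nearest neighbor among $N$ points from $\tilde O(N)$ coordinates. Our gate follows their scheme of sampling and then projecting.

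We also borrow several tools. Expansions around centers come from the fast Gauss transform (Greengard & Strain, 1991), and our choice of radii is a ball-growing argument (Awerbuch & Peleg, 1990). Independent sketches for the arguments of a tensor appear in Pham & Pagh (2013), and sparse random projections in Li et al. (2006). Treating top eigendirections separately and sketching the rest is the idea of Hutch++ (Meyer et al., 2021). Gopalan et al. (2025) obtain the exponents $1$ and $2/3$, which appear in our projection bound, for a different problem in communication complexity.

## 3. Problem Formulation

Let $K(x,x')=e^{-\|x-x'\|^2/2}$. Other bandwidths reduce to this one by scaling. A *kernel predictor* with $L$ labels is
$$f(x)=\sum_{i=1}^n\alpha_iK(x,x_i),\qquad x_i\in\mathbb R^d,\ \alpha_i\in\mathbb R^L .$$
Put
$$\|f\|^2=\sum_{i,j}\langle\alpha_i,\alpha_j\rangle K(x_i,x_j),\qquad A=\max\Big(1,\sum_i\|\alpha_i\|\Big).$$
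We assume $\|f\|\le1$. A normalized hard-margin SVM without offset, of margin $\gamma$, has $A=1/\gamma$. We call $f$ a *vote* if $A=1$. The smooth kNN score $\frac1n\sum_i y_iK(x,x_i)$ is a vote.

A *ProtoNN model* has a projection $W\in\mathbb R^{\hat d\times d}$, prototypes $B=[b_1,\dots,b_m]$ and labels $Z=[z_1,\dots,z_m]\in\mathbb R^{L\times m}$. Its score and size are
$$g(x)=\sum_{j=1}^m z_jK(Wx,b_j),\qquad \operatorname{size}(g)=\|W\|_0+\|B\|_0+\|Z\|_0 .$$
Prediction takes $O(\operatorname{size}(g))$ operations.

**Objective:** A *$\gamma$-confident decision* is a point $x$ and a unit vector $\theta\in\mathbb R^L$ with $\langle\theta,f(x)\rangle\ge\gamma$. The model *preserves* it if $\langle\theta,g(x)\rangle>0$. Taking $\theta=\pm e_y$ covers binary and multi-label prediction. Taking $\theta=(e_y-e_{y'})/\sqrt2$ covers the comparisons in multi-class prediction and ranking.

Norms are Euclidean for vectors, Frobenius for the tensors $T$ below, and spectral for other matrices. We write $T[u^k]$ for $T[u,\dots,u]$. Running times count real arithmetic, elementary functions, eigendecompositions and draws from standard distributions.

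## 4. Algorithm

Fix $\gamma,\delta\in(0,1/2)$ and a large absolute constant $C$. Set
$$\Lambda=\log\frac{CA}{\gamma\delta},\qquad p=\lceil\Lambda^{1/3}\rceil,\qquad R_j=400^j\lceil2\sqrt\Lambda\rceil,\qquad D_j=4R_j^2,$$
$$R=R_p,\qquad D=D_p,\qquad t=D^{100p},\qquad \varepsilon^2=\gamma^2\delta/t,\qquad \kappa=\gamma^2/D^8 .$$
The letter $Q$ denotes a quantity $\exp(O(\Lambda^{2/3}))$ that may change between occurrences. In particular $t\le Q$. Random objects are drawn independently unless one is defined in terms of another.

> **Algorithm 1: Compression**
>
> **Input:** $f,\gamma,\delta$.
> 1. Choose centers $c$ and local polynomials $P_c$.
> 2. Draw the gate.
> 3. Draw $D$ fine sketches and one coarse sketch.
> 4. Reduce the degree of each $P_c$ and sample its features.
> 5. Convert the features and the gate into prototypes.
> 6. Repeat from step 2 if the size exceeds twice the bound on its expectation.
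>
> **Output:** $W,B,Z$.

**Centers:** Define
$$T_{c,k}=\frac1{\sqrt{k!}}\sum_i e^{-\|x_i-c\|^2/2}\,\alpha_i\otimes(x_i-c)^{\otimes k}.$$
Expanding exponentials gives
$$e^{\|u\|^2/2}f(c+u)=\sum_{k\ge0}\frac{T_{c,k}[u^k]}{\sqrt{k!}},\qquad \sum_k\|T_{c,k}\|^2=\|f\|^2. \tag{1}$$
Let
$$\mu_j(c)=\sum_{k\le D_j}\|T_{c,k}\|^2+\frac1A\sum_{i:\ \|x_i-c\|\le6R_j}\|\alpha_i\|.$$
This is nondecreasing in $j$ and at most 2. Call a training point $c$ *active* if $\mu_0(c)\ge\gamma^2/4$. Its *level* $j(c)$ is the least $j<p$ with $\mu_{j+1}(c)\le(8/\gamma^2)^{1/p}\mu_j(c)$. Such a $j$ exists because $\mu_p/\mu_0\le 8/\gamma^2$.

For each level $j$, choose a maximal set of active points of that level with pairwise distances above $12R_j$. These are the $N$ centers. (If there are none, output $g=0$.) From now on set $T_{c,k}=0$ for $k>D_{j(c)+1}$, and write $P_c(u)$ for the resulting truncation of (1).

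**Gate:** For an orthogonal projector $M$, a *sampler* is a random diagonal matrix. Its $l$-th entry is $1/\pi_l$ with probability $\pi_l=\min(1,tM_{ll}/\delta)$, and zero otherwise.

Let $M_0$ project onto the span of the centers, and let $\Xi_0$ be a sampler for it. Let $G_0\in\mathbb R^{t\times d}$ have $N(0,1/t)$ entries, and let each $\xi_c$ be uniform on $[0,1]$. Put
$$U=G_0M_0\Xi_0,\qquad \sigma_c(x)=(60R_{j(c)})^2+\xi_c-\|U(x-c)\|^2.$$
The *winner* at $x$ is the center with the largest score $\sigma_c(x)$.

**Fine sketches:** Define $\Gamma\succeq0$ by
$$v^\top\Gamma v=\sum_c\sum_{k\ge1}\|T_{c,k}[v,\cdot,\dots,\cdot]\|^2,$$
and let $(\lambda_a,v_a)$ be its orthonormal eigenpairs. Let $r$ be the least integer $r\ge t$ with
$$\sum_a\min(\lambda_a,\varepsilon^2r)\le\varepsilon^2r^2. \tag{2}$$
Let $M$ project onto the eigenvectors with $\lambda_a>\kappa$. Among these, call $a$ *large* if $\lambda_a>\varepsilon^2r$, and let $\Pi$ project onto the others. By (2), at most $r$ indices are large.

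A fine sketch $S$ has two groups of rows.

- For each large $a$ there is one row. Its $l$-th entry is $v_{al}/\pi_{al}$ with probability $\pi_{al}=\min(1,\lambda_av_{al}^2/\varepsilon^2)$, and zero otherwise.
- There are $r$ more rows, forming a matrix $H$. Each entry in column $l$ is $\pm(rq_l)^{-1/2}$, with a uniform sign, with probability $q_l=\min(1,\Gamma_{ll}/(\varepsilon^2r))$. Otherwise it is zero.

The decoder of $S$ is $F=[\,(v_a)_{a\text{ large}}\mid\Pi H^\top\,]$. Draw $D$ copies $(S_i,F_i)$. For $u\in\mathbb R^d$, write $\tilde u_i=F_iS_iu$.

**Coarse sketch:** Let $\Xi$ be a sampler for $M$. Let $G\in\mathbb C^{t\times d}$ have circular complex Gaussian entries of variance $1/t$. Write
$$s=GM\Xi u,\qquad \hat u=G^*s .$$

**Degree reduction:** Extend tensors multilinearly to complex vectors, and put
$$\Phi_c(u)=\sum_k\frac1{\sqrt{k!}}\sum_{I\subseteq[k],\,|I|\le p}T_{c,k}\big[(\tilde u_i-\hat u)_{i\in I},\ \hat u^{\,k-|I|}\big]. \tag{3}$$
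Without the restriction $|I|\le p$, the inner sum would equal $T_{c,k}[\tilde u_1,\dots,\tilde u_k]$. After expanding the differences, the inner sum in (3) becomes
$$\sum_{|I|\le p}\chi_{k,I}\,T_{c,k}[(\tilde u_i)_{i\in I},\hat u^{\,k-|I|}],\qquad \chi_{k,I}=\sum_{I\subseteq I'\subseteq[k],\,|I'|\le p}(-1)^{|I'|-|I|}.$$
Note that $|\chi_{k,I}|\le(D+1)^p$.

**Feature sampling:** A feature index is $\omega=(k,I,a,\zeta)$. Here $k\le D$, $I\subseteq[k]$ with $|I|\le p$, the tuple $a=(a_i)_{i\in I}$ picks one row of each $S_i$, and $\zeta\in\mathbb C^t$. Let $\nu$ be counting measure on $(k,I,a)$ times the standard complex Gaussian measure on $\zeta$. With $k'=k-|I|$, define
$$\varphi_\omega(u)=\frac{(\zeta^*s)^{k'}}{k'!}\prod_{i\in I}(S_iu)_{a_i},\qquad w_c(\omega)=\frac{\chi_{k,I}}{\sqrt{k!}}\,T_{c,k}\big[(F_ie_{a_i})_{i\in I},(G^*\zeta)^{k'}\big]\in\mathbb C^L.$$
For each center $c$ and label $y$, draw a Poisson process of intensity $\varepsilon^{-2}|w_{c,y}|^2\,d\nu$. Summing over its points, set
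$$\Psi_{c,y}(u)=\operatorname{Re}\sum_\omega\varepsilon^2\varphi_\omega(u)\big/\,\overline{w_{c,y}(\omega)} .$$

**Prototypes:** Let $W$ stack $U$, the real and imaginary parts of $GM\Xi$, and $S_1,\dots,S_D$.

Each term of $\Psi_{c,y}(x-c)$ is a real polynomial in at most $p+2$ affine functions of $Wx$. It is multilinear in the $(S_iu)_{a_i}$, and has degree at most $D$ in $\operatorname{Re}\zeta^*s$ and $\operatorname{Im}\zeta^*s$. Replace each of these affine functions $\ell$ by $(e^{h\ell}-1)/h$. The term becomes a combination of at most $2^p(D+1)^2$ exponentials $e^{\langle b,Wx\rangle}$, each with $\|b\|_0\le p+2t$. Call the resulting vector-valued function $\tilde\Psi_c(x)$.

Let $X=R_0+\max_i\|x_i\|$. Choose $h>0$ so small that, on the ball $\|x\|\le X$, all $|h\ell|\le1$ and $\|\tilde\Psi_c(x)-\Psi_c(x-c)\|\le\gamma/4$ for all $c$. Let $Y\ge1$ bound, on that ball, the sum of the absolute values of all the exponential terms. Put $\beta=100N^2\delta^{-1}\log(8Y/\gamma)$ and output
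$$g(x)=e^{-\|Wx\|^2/2+\beta\|Ux\|^2}\sum_ce^{\beta\sigma_c(x)}\,\tilde\Psi_c(x). \tag{4}$$
The function $\sigma_c(x)+\|Ux\|^2$ is affine in $Ux$, and
$$e^{-\|Wx\|^2/2+\langle b,Wx\rangle}=e^{\|b\|^2/2}K(Wx,b).$$
So (4) is a ProtoNN model. Each prototype has at most $p+3t$ nonzero coordinates and one nonzero label.

## 5. Analysis

**Theorem 1.** *Let $\|f\|\le1$ and $\gamma,\delta\in(0,1/2)$. Algorithm 1 runs in expected time polynomial in $n,d,L,A,1/\gamma,1/\delta$. With $Q=\exp\big(O(\log^{2/3}\frac A{\gamma\delta})\big)$, its output satisfies*
$$\operatorname{size}(g)\le\frac Q{\gamma^2\delta},\qquad \hat d\le Q\cdot\min\left\{\Big(\frac1{\gamma^2\delta}\Big)^{1/2},\ \Big(\frac{A^2}{\gamma^2\delta}\Big)^{1/3}\right\}.$$
*Each $\gamma$-confident decision is preserved with probability at least $1-\delta$. The same holds with each parameter stored in $Q\log(dLX)$ bits, where a label is stored as a sign and a logarithm.*

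The proof is in Appendix A. For constant $\delta$ and $A\le\operatorname{poly}(1/\gamma)$, the size and prediction time are $\gamma^{-2-o(1)}$. The projection dimension is $\gamma^{-1-o(1)}$, and $\gamma^{-2/3-o(1)}$ for votes. On any binary distribution, the expected error of $g$ is at most $\Pr[yf(x)<\gamma]+\delta$.

The dependence on $A$ disappears if only existence is wanted. Start with the residual $f$. While the residual has a value $\alpha$ with $\|\alpha\|>\gamma/2$ at some point $x$, subtract $\alpha K(\cdot,x)$. Each step lowers its squared norm by $\|\alpha\|^2$. The process therefore ends with a uniform $\gamma/2$-approximation $f'$ having $\|f'\|\le2$ and $A\le2/\gamma$. Now apply Theorem 1 to $f'/2$ with margin $\gamma/4$.

Repetition makes the dependence on $\delta$ logarithmic and handles all labels at once.

**Corollary 2.** *There is a random ProtoNN model with $O(\log\frac1{\gamma\delta})$ scores per label and size*
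$$\gamma^{-2}\log(1/\delta)\exp\big(O(\log^{2/3}(A/\gamma))\big)$$
*with the following property. For each $x$, with probability at least $1-\delta$, majority vote among the scores recovers the sign of every $f_y(x)$ with $|f_y(x)|\ge\gamma$, and the order of every pair of labels whose scores differ by at least $\gamma$.*

*Proof.* Set to zero each $f_y$ with $\|f_y\|<\gamma/4$. At most $16/\gamma^2$ labels remain, and the decisions in question stay $\gamma/3$-confident. Algorithm 1 gives zero scores to zero labels, so there are only $O(\gamma^{-4})$ distinct decisions at $x$. Run it $O(\log\frac1{\gamma\delta})$ times with failure probability $1/4$, and apply Hoeffding's inequality and a union bound. Stacking the projections merges the runs into one model, and only multiplies each run's scores by a positive function. ∎

Taking $\delta=1/(3n)$ gives one model that reproduces all these decisions on the entire training set.

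**Remark 1.** The result is asymptotic, and the constants in $Q$ are far too large for direct use on a device. It shows what the ProtoNN constraints allow, and gives a polynomial-time way to attain it. It does not analyze the alternating gradient method of Gupta et al. We do not know whether $Q$ can be made polylogarithmic.

## 6. Lower Bounds

A *$\gamma$-instance* is a binary predictor with $\|f\|\le1$ and $A=O(1/\gamma)$, together with a distribution satisfying $\Pr[yf(x)<\gamma]\le0.01$. Theorem 1 with $\delta=0.01$ gives a model of error at most $0.02$ on any such instance. A zero score counts as an error.

**Theorem 3.** *For all small $\gamma$, each of the following holds on some $\gamma$-instance or family of $\gamma$-instances.*

*a) A ProtoNN model with error at most $1/4$ needs $\Omega(\gamma^{-2})$ prototypes. Any encoding of classifiers needs $\Omega(\gamma^{-2})$ bits to reach this error.*

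*b) A classifier with error at most $1/4$ depends on $\Omega(\gamma^{-2})$ coordinates, even though $f$ is a vote and its sign is a linear classifier. If $W$ is chosen from the law of $x$ alone, then reaching this error from $Wx$ with probability $1/2$ needs $\hat d=\Omega(\gamma^{-2})$.*

*c) For any $W$, a function of $Wx$ with error at most $1/4$ needs $\hat d=\Omega(\gamma^{-1})$. For votes the bound is $\Omega(\gamma^{-2/3})$.*

Thus every exponent of $\gamma$ in Theorem 1 is optimal, and one model attains them together.

Sparsity of the prototypes is also necessary. Place the instances of (a) and (c) far apart in one space, and average their predictors and distributions. This changes the margin by a constant factor, and error $1/8$ then forces $m\hat d=\Omega(\gamma^{-3})$.

Finally, the choice of the Gaussian kernel is forced.

**Theorem 4.** *Let $\psi:[0,\infty)\to(0,\infty)$ be continuous with $\psi(0)=1$, and let $\psi(\|x-x'\|^2)$ be positive semidefinite in every dimension. Suppose $\psi$ is not an exponential function. Then there is $\gamma>0$ such that for every $d\ge2$ this kernel has a $\gamma$-instance on which error $1/4$ requires $(d-1)/2$ coordinates.*

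The same obstruction applies to a Gaussian predictor plus a constant offset. Both theorems are proved in Appendix B.

## Appendix A. Proof of Theorem 1

### A.1. Centers

We use the Chernoff bounds
$$\Pr[\mathrm{Poi}(\lambda)>k]\le e^{-k+(e-1)\lambda},\qquad \Pr[\mathrm{Poi}(\lambda)\le k]\le e^{k-(1-1/e)\lambda}.$$
Suppose $\|u\|\le R_j$. By Cauchy–Schwarz and the first bound, the terms of (1) with $k>D_j$ sum to a vector of norm at most
$$e^{-D_j/4}e^{\|u\|^2/2}\le e^{-4\Lambda}e^{\|u\|^2/2}. \tag{5}$$

**Lemma 5.** *If $\|f(x)\|\ge\gamma$, then $\|x\|\le X$ and $\|x-c\|\le13R_{j(c)}$ for some center $c$. Moreover,*
$$N\le 12p/\gamma^2,\qquad \operatorname{tr}\Gamma\le\sum_{c,k}\|T_{c,k}\|^2\le Q,\qquad \operatorname{tr}\Gamma^{1/2}\le QA .$$

*Proof.* Since $Ae^{-R_0^2/2}<\gamma$, some training point lies within $R_0$ of $x$. By (5) and Cauchy–Schwarz it is active. By maximality it lies within $12R_j$ of a center of its level $j$. This proves the first claim.

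Next fix $j$, and let $\mathcal H_c$ be the space of functions $e^{-\|x-c\|^2/2}P(x-c)$ with $\deg P\le D_j$. By (1), the first sum in $\mu_j(c)$ is the squared norm of the label-wise projection of $f$ onto $\mathcal H_c$.

The norm induced on $P$ is the Fock norm (Bargmann, 1961). Monomials $u^{\mathbf k}$ are orthogonal with squared norm $\mathbf k!$, and multiplication by $\langle v,u\rangle$ is adjoint to $\partial_v$. Hence, for $v=c'-c$, the inner product of elements of $\mathcal H_c$ and $\mathcal H_{c'}$ is
$$\big\langle P,\ e^{\langle v,\cdot\rangle-\|v\|^2/2}P'(\cdot-v)\big\rangle=e^{-\|v\|^2/2}\big\langle e^{\partial_v}P,\ e^{-\partial_v}P'\big\rangle .$$
On polynomials of degree at most $D_j$ we have $\|\partial_v\|\le\|v\|\sqrt{D_j}$. If $\|v\|>12R_j=6\sqrt{D_j}$, the inner product of unit elements therefore has absolute value at most
$$e^{-\|v\|^2/2+2\|v\|\sqrt{D_j}}\le e^{-6D_j}.$$

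Consider at most $e^{6D_j}$ points with this separation. The sum of their projectors has norm at most 2, and their balls of radius $6R_j$ are disjoint. Thus $\sum_c\mu_j(c)\le3$. Applying this to $\lfloor12/\gamma^2\rfloor+1\le e^{6D_j}$ active points would give a contradiction. So each level has at most $12/\gamma^2$ centers, and
$$\sum_c\mu_{j(c)+1}(c)\le3p\,(8/\gamma^2)^{1/p}\le Q .$$
This gives the bounds on $N$ and $\operatorname{tr}\Gamma$.

Finally, $\operatorname{tr}\Gamma^{1/2}$ is the nuclear norm of the map $v\mapsto(T_{c,k}[v,\cdot])_{c,k}$. Write $j=j(c)+1$. The pair $(c,x_i)$ contributes a rank-one map of norm at most
$$\|\alpha_i\|\Pr[\mathrm{Poi}(\|x_i-c\|^2)\le D_j]^{1/2}.$$
This is always at most $\|\alpha_i\|$. If $\|x_i-c\|>6R_j$, it is at most $\|\alpha_i\|e^{-2D_j}\le\|\alpha_i\|\mu_j(c)$. So $c$ contributes at most $2A\mu_j(c)$ in total. ∎

Since $\min(\lambda,\varepsilon^2r)\le\varepsilon\sqrt{\lambda r}$, condition (2) and Lemma 5 give
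$$r\le t+1+\min\{\sqrt Q/\varepsilon,\ (QA/\varepsilon)^{2/3}\},\qquad \operatorname{rank}M\le Q/\gamma^2. \tag{6}$$

### A.2. The gate

A sampler $\Xi$ for a projector $M$ has at most $t\operatorname{rank}(M)/\delta$ nonzeros in expectation. For every $u$,
$$\mathbb E\|M\Xi u-Mu\|^2=\sum_{l:\ \pi_l>0}M_{ll}u_l^2(\pi_l^{-1}-1)\le\delta\|u\|^2/t. \tag{7}$$

We also use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $k\times k$ matrices have norm at most $1/t$ and expected sum $I$. Then their sum is $\succeq I/2$ except with probability $ke^{-t/8}$. This applies to $M\Xi M$ on the range of $M$, after splitting the deterministic summands into small pieces.

**Lemma 6.** *Let $\|f(x)\|\ge\gamma$. With probability at least $1-\delta/10$, the winner $c$ satisfies $\|x-c\|\le R_{j(c)+1}$, and its score exceeds every other score by at least $\delta/(100N^2)$.*

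*Proof.* Take a center $c_0$ from Lemma 5, of level $j_0$. Consider four events.

1. $\|M_0\Xi_0v\|\ge\|v\|/2$ for all $v$ in the span of the centers.
2. $\|M_0\Xi_0(x-c_0)\|\le26R_{j_0}$.
3. $G_0$ preserves the norms of the $N$ vectors $M_0\Xi_0(x-c)$ within a factor of 2.
4. All scores differ pairwise by at least $\delta/(100N^2)$.

Their failure probabilities are at most $Ne^{-t/8}$, $\delta/t$, $2Ne^{-t/8}$ and $\delta/100$. These bounds follow from matrix Chernoff, (7), chi-squared tails and the uniform offsets, respectively. Their sum is below $\delta/10$.

On these events, $\sigma_{c_0}(x)\ge(60^2-52^2)R_{j_0}^2$. A center of lower level has score at most $(60R_{j_0}/400)^2+1$, which is smaller. So the winner has level $j\ge j_0$. Its score exceeds 1, so $\|U(x-c)\|\le60R_j$. Events 1–3 now give $\|c-c_0\|\le2(120+26)R_j$. Hence $\|x-c\|\le305R_j\le R_{j+1}$. ∎

### A.3. The fine sketches

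In A.3–A.5, fix a center $c$, a unit vector $\theta$, and $u$ with $\|u\|\le R$. Write
$$T_k=\langle\theta,T_{c,k}\rangle,\qquad \bar u=Mu,\qquad \rho=\|u\|+1/R,\qquad \eta=t^{-1/3}.$$
The $T_k$ are real symmetric tensors with $\sum_k\|T_k\|^2\le1$ and $\|T_k[v,\cdot]\|^2\le v^\top\Gamma v$. We will use
$$\rho^{-1}\le R,\qquad e^{\rho^2/2}\le3e^{\|u\|^2/2},\qquad \sum_{1\le k\le D}\frac{\rho^k}{\sqrt{k!}}\le\sqrt D\,e^{\rho^2/2}. \tag{8}$$

Since $(u-\bar u)^\top\Gamma(u-\bar u)\le\kappa R^2$, telescoping gives $|T_k[u^k]-T_k[\bar u^k]|\le k\rho^{k-1}R\sqrt\kappa$. By (8),
$$|\langle\theta,P_c(u)-P_c(\bar u)\rangle|\le D^3\sqrt\kappa\;e^{\|u\|^2/2}=(\gamma/D)\,e^{\|u\|^2/2}. \tag{9}$$

**Lemma 7.** *A fine sketch satisfies*
$$\mathbb E\|S\|_0\le2\operatorname{tr}\Gamma/\varepsilon^2,\qquad \mathbb EFF^\top=M,\qquad \mathbb E\|Su\|^2\le3R^2 .$$
*The vector $FSu$ has mean $\bar u$, and its covariance $\Sigma$ satisfies $\|\Sigma\|\le\eta^2/16$. For $1\le k\le D$,*
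$$\big\|T_k[\tilde u_1,\dots,\tilde u_k]-T_k[\bar u^k]\big\|_{L^2}\le D^3\varepsilon\rho^k .$$

*Proof.* For a large index $a$, the corresponding entry of $Su$ has mean $\langle v_a,u\rangle$ and variance at most $\varepsilon^2\|u\|^2/\lambda_a\le R^2/r$. Also $\mathbb EH^\top H$ is the coordinate projector onto $\{l:\Gamma_{ll}>0\}$, whose range contains that of $\Pi$. These facts and the sampling probabilities give the first display and the mean.

Expanding fourth moments of the independent symmetric entries of $H$ gives
$$\operatorname{Var}\langle v,H^\top Hu\rangle\le\frac{2\|u\|^2\|v\|^2}r+\sum_{l:\ 0<q_l<1}\frac{u_l^2v_l^2}{rq_l}.$$
Hence $\Sigma\preceq\Sigma_1+\Sigma_2$, where
$$\Sigma_1=R^2\Big(\sum_{a\text{ large}}\frac{\varepsilon^2}{\lambda_a}v_av_a^\top+\frac2r\Pi\Big),\qquad \Sigma_2=\varepsilon^2\,\Pi\operatorname{diag}(u_l^2/\Gamma_{ll})\,\Pi .$$
Diagonal entries with $\Gamma_{ll}=0$ are read as zero. The matrix $\Sigma_1$ commutes with $\Gamma$, and by (2),
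$$\|\Sigma_1\|\le2R^2/r,\qquad \|\Sigma_1\Gamma\|\le2R^2\varepsilon^2,\qquad \operatorname{tr}(\Sigma_1\Gamma)\le2R^2\varepsilon^2r .$$
Since $\kappa\Pi\preceq\Pi\Gamma\Pi\preceq\Gamma$,
$$\operatorname{tr}(\Sigma_2\Gamma)\le R^2\varepsilon^2,\qquad \|\Sigma_2\|\le R^2\varepsilon^2/\kappa\le R^2D^8/t .$$
In particular $\|\Sigma_1\|+\|\Sigma_2\|\le\eta^2/16$.

Put $\Omega=\bar u\bar u^\top+\Sigma\preceq\rho^2I$. The variance to be bounded is
$$\big\langle T_k,\ (\Omega^{\otimes k}-(\bar u\bar u^\top)^{\otimes k})T_k\big\rangle .$$
Expand the tensor power. There are $k$ terms with exactly one factor $\Sigma$. Each equals $v^\top\Sigma v$ for $v=T_k[\cdot,\bar u^{k-1}]$. Since $vv^\top\preceq\rho^{2k-2}\Gamma$, each is at most
$$\rho^{2k-2}\big(\|\Sigma_1\Gamma\|+\operatorname{tr}(\Sigma_2\Gamma)\big)\le3R^2\varepsilon^2\rho^{2k-2}.$$
Group the remaining terms by the first two positions of $\Sigma$. Each of the $\binom k2$ groups is at most
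$$\rho^{2k-4}\langle T_k,(\Sigma\otimes\Sigma\otimes I)T_k\rangle\le\rho^{2k-4}\big(\|\Sigma_1\|\operatorname{tr}(\Sigma_1\Gamma)+2\operatorname{tr}(\Sigma_2\Gamma)\big)\le6R^4\varepsilon^2\rho^{2k-4}.$$
The total is at most $6D^2R^8\varepsilon^2\rho^{2k}\le D^6\varepsilon^2\rho^{2k}$. ∎

### A.4. Degree reduction

Let $u'=M\Xi u$, so that $s=Gu'$. Let $\mathcal E$ be the event
$$\|u'-\bar u\|\le\eta/8\qquad\text{and}\qquad \big|\,\|s\|^2-\|u'\|^2\big|\le t^{-2/5}\|u'\|^2 .$$
By (7) and chi-squared tails,
$$\Pr[\mathcal E^c]\le64R^2\delta\,t^{-1/3}+2e^{-t^{1/5}/4}\le\delta/10 .$$
On $\mathcal E$ we have $\|s\|\le\rho$.

**Lemma 8.** *Conditionally on $\mathcal E$,*
$$\Big\|\langle\theta,\Phi_c(u)\rangle-\sum_k\frac{T_k[\tilde u_1,\dots,\tilde u_k]}{\sqrt{k!}}\Big\|_{L^2}\le e^{-\Lambda}e^{\rho^2/2}.$$

*Proof.* Condition on $\Xi$ and $s$, which determine $\mathcal E$. The restriction of $G$ to the orthogonal complement of $u'$ is independent of $s$. Therefore
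$$\hat u=u^\circ+\Delta,\qquad u^\circ=u'\,\|s\|^2/\|u'\|^2,$$
where $\Delta$ is a centered circular Gaussian with covariance at most $\tau^2I$ and $\tau=\|s\|/\sqrt t$. (If $u'=0$, both terms vanish.) On $\mathcal E$ we have $\|u^\circ-\bar u\|\le\eta/4$ and $\tau\sqrt D\le\eta/2$.

We use two moment bounds.

- Contracting a tensor with an independent vector whose second-moment matrix is at most $b^2I$ multiplies its mean squared norm by at most $b^2$.
- For a tensor $T'$ of order $j\le D$, Wick's formula gives $\mathbb E|T'[\Delta^j]|^2\le j!\,\tau^{2j}\|T'\|^2\le(\eta/2)^{2j}\|T'\|^2$. No partial traces occur, because $\mathbb E\Delta\Delta^\top=0$.

By Lemma 7, $\tilde u_i-u^\circ$ has second-moment matrix at most $(\eta/2)^2I$. Substitute $\tilde u_i-\hat u=(\tilde u_i-u^\circ)-\Delta$ and $\hat u=u^\circ+\Delta$, expand, and apply the two bounds to each term. This gives
$$\big\|T_k[(\tilde u_i-\hat u)_{i\in I},\hat u^{\,k-|I|}]\big\|_{L^2}\le\|T_k\|\,\eta^{|I|}(\|u\|+\eta)^{k-|I|}.$$
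So the terms of degree $k$ omitted from (3) have total $L^2$ norm at most
$$\|T_k\|\sum_{j>p}\binom kj\eta^j(\|u\|+\eta)^{k-j}\le\|T_k\|(2R\eta)^p\Big(\|u\|+\eta+\frac1{2R}\Big)^k\le\|T_k\|\,e^{-\Lambda}\rho^k .$$
The last step uses $(2R\eta)^p\le t^{-p/4}\le400^{-p^3}\le e^{-\Lambda}$. Divide by $\sqrt{k!}$ and sum using Cauchy–Schwarz. ∎

### A.5. Feature sampling

**Lemma 9.** *The expected number of sampled features, over all centers and labels, is at most $Q/\varepsilon^2$. Conditionally on $\mathcal E$,*
$$\big\|\langle\theta,\Psi_c(u)-\operatorname{Re}\Phi_c(u)\rangle\big\|_{L^2}\le D^p\varepsilon\,e^{\rho^2/2}.$$

*Proof.* Given $\zeta$, the vector $G^*\zeta$ is a circular Gaussian with covariance $(\|\zeta\|^2/t)I$. Also
$$\mathbb E(\|\zeta\|^2/t)^{k'}=\prod_{i<k'}(1+i/t)\le2 .$$
Wick's formula and $\mathbb EF_iF_i^\top\preceq I$ then give
$$\mathbb E\int\|w_c\|^2d\nu\le\sum_{k,I}\chi_{k,I}^2\,\frac{2\,k'!}{k!}\,\|T_{c,k}\|^2\le2(D+1)^{3p}\sum_k\|T_{c,k}\|^2. \tag{10}$$
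Summing over $c$ and using Lemma 5 proves the count.

Monomials are orthogonal under the complex Gaussian measure. Hence, for every homogeneous polynomial $P$ of degree $k'$,
$$P(s)=\mathbb E_\zeta\,P(\zeta)\frac{(\zeta^*s)^{k'}}{k'!},\qquad \mathbb E_\zeta|\zeta^*s|^{2k'}=k'!\,\|s\|^{2k'} .$$
The first identity shows that $\Phi_c(u)=\int w_c\,\varphi_\omega(u)\,d\nu$.

Condition on all the sketches. By the mean and variance formulas for Poisson sums, the $\Psi_{c,y}(u)$ are independent, with means $\operatorname{Re}\Phi_{c,y}(u)$ and variances at most $\varepsilon^2\int|\varphi_\omega|^2d\nu$. Since $\|\theta\|=1$, the same variance bound holds for $\langle\theta,\Psi_c(u)\rangle$. The second identity gives
$$\int|\varphi_\omega|^2d\nu\le e^{\|s\|^2}\sum_{I\subseteq[D],\,|I|\le p}\ \prod_{i\in I}\|S_iu\|^2 .$$
Given $\mathcal E$, the expectation of the right side is at most $e^{\rho^2}(1+3R^2D)^p\le e^{\rho^2}D^{2p}$. ∎

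### A.6. Completing the proof

**Accuracy:** Fix a $\gamma$-confident decision $(x,\theta)$, and consider one run of steps 2–5. Condition on a gate that satisfies Lemma 6. Let $c$ be the winner and $u=x-c$. All other randomness is independent of the gate.

By Lemmas 7–9 and (8), conditionally on $\mathcal E$,
$$\big\|\langle\theta,\Psi_c(u)-P_c(\bar u)\rangle\big\|_{L^2}\le3\big(D^4\varepsilon+e^{-\Lambda}+D^p\varepsilon\big)e^{\|u\|^2/2}\le\frac{\gamma\sqrt\delta}{20}\,e^{\|u\|^2/2}.$$
This error exceeds $\frac\gamma4e^{\|u\|^2/2}$ with probability at most $\delta/25$. The deterministic errors (5) and (9) total at most $\frac\gamma4e^{\|u\|^2/2}$. Hence $\langle\theta,\Psi_c(u)\rangle\ge\gamma/2$, except with probability $\delta/10+\delta/10+\delta/25<\delta/4$.

In that case $\langle\theta,\tilde\Psi_c(x)\rangle\ge\gamma/4$. Divide the sum in (4) by $e^{\beta\sigma_c(x)}$. By the choice of $\beta$, the other centers contribute at most $\gamma/8$ in total. So the normalized score in direction $\theta$ is at least $\gamma/8>0$.

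**Size:** We have $\hat d\le3t+2Dr$, and (6) gives the claimed bound. Counting the three kinds of rows,
$$\mathbb E\|W\|_0\le\frac{t^2N}\delta+\frac{2t^2\operatorname{rank}M}\delta+\frac{2D\operatorname{tr}\Gamma}{\varepsilon^2}\le\frac Q{\gamma^2\delta}.$$
By Lemma 9, $\mathbb Em\le2^p(D+1)^2Q/\varepsilon^2$. Also $\|B\|_0+\|Z\|_0\le(p+3t+1)m$. So the expected size is at most $Q/(\gamma^2\delta)$. Step 6 accepts with probability at least $1/2$, and therefore at most doubles the failure probability.

**Time:** All $\mu_j(c)$ and $\Gamma$ are finite sums over pairs of training points. Values of $h$ and $Y$ follow from termwise bounds on explicit polynomials. It remains to draw the Poisson processes.

Write $w_{c,y}=\sum_i\alpha_{iy}w^{(i)}_c$, where $w_c^{(i)}$ is the weight built from the single term $K(\cdot,x_i)$. Then
$$|w_{c,y}|^2\le A\sum_i|\alpha_{iy}|\,|w^{(i)}_c|^2 .$$
By the computation in (10), the right side has expected integral at most $QA^2$. For fixed $(i,k,I)$, its summand is proportional to
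$$\prod_{j\in I}\langle x_i-c,F_je_{a_j}\rangle^2\cdot\big|(x_i-c)^\top G^*\zeta\big|^{2k'} .$$
This is an explicit product law. The $a_j$ are independent, and $\zeta$ is standard Gaussian except in one complex direction, where its squared modulus has law $\mathrm{Gamma}(k'+1)$. Draw the dominating process and thin it.

**Precision:** Call a number *moderate* if its absolute value is at most $(dLX)^Q$. For large enough $Q$, the following hold together, except with probability $\delta/4$.

- All entries of $G$ and $G_0$, and all sampled $\zeta$, are moderate. This follows from Markov's inequality, using the dominating law for $\zeta$.
- Every retained entry of $\Xi_0$, $\Xi$ or $S_i$ had a sampling probability with moderate inverse. This follows from a union bound.
- Every sampled $1/|w_{c,y}(\omega)|$ is moderate. Indeed, the expected number of points with $|w_{c,y}|\le b$ is at most $NL(D+1)^{p+1}(2r)^pb^2/\varepsilon^2$.

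Then $1/h$, $Y$ and $\beta$ can be taken moderate. Delete from the $\tilde\Psi_c$ all terms whose coefficient lies below an inverse-moderate threshold, chosen so that the total change on $\|x\|\le X$ is at most $\gamma/32$. Now the entries of $W$ and $B$, and the logarithms of the absolute values of the nonzero labels, are all moderate.

Rounding these numbers to inverse-moderate accuracy multiplies each term of $g$ by $1\pm\gamma/(32Y)$ on that ball. The normalized score therefore stays at least $\gamma/8-\gamma/16>0$. Each rounded number, with its indices, takes $Q\log(dLX)$ bits. The total failure probability is at most $2(\delta/4+\delta/4)=\delta$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Theorem 3

**(a)** Take the uniform distribution on $3,6,\dots,3n\in\mathbb R$, with labels $y_i\in\{\pm1\}$. Let $f=(2n)^{-1/2}\sum_iy_iK(\cdot,3i)$. The off-diagonal row sums of the Gram matrix are below $0.03$. So $\|f\|\le1$, and every point has margin at least $1/(2\sqrt n)$.

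With alternating labels, error $1/4$ leaves at least $n/2-1$ adjacent pairs correctly classified. Thus $g$ has at least $n/2-1$ zeros. But $e^{\|Wx\|^2/2}g(x)$ is a nonzero sum of at most $m$ real exponentials, which has at most $m-1$ zeros by Rolle's theorem. Hence $m\ge n/2$.

For the bit bound, all $2^n$ labelings give instances. By Hoeffding's inequality, one classifier has error at most $1/4$ on at most an $e^{-n/8}$ fraction of them.

**(b)** Let $w\in\{\pm d^{-1/2}\}^d$, $x\sim N(0,I/d)$ and $y=\operatorname{sign}\langle w,x\rangle$. Take
$$f(x)=\tfrac12\big(K(x,w)-K(x,-w)\big)=e^{-(1+\|x\|^2)/2}\sinh\langle w,x\rangle .$$
Except with probability $0.004+2/d$, we have $|\langle w,x\rangle|\ge0.005/\sqrt d$ and $\|x\|^2\le2$. So this is a $\gamma$-instance with $\gamma=0.001/\sqrt d$ for large $d$.

Suppose a classifier sees only an orthogonal projection $\Pi x$. The best rule is $\operatorname{sign}\langle\Pi w,x\rangle$, whose error is $\arccos(\|\Pi w\|)/\pi$. Error $1/4$ therefore needs $\|\Pi w\|^2\ge1/2$. For a coordinate projection, this means at least $d/2$ coordinates.

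If $W$ is independent of a uniformly random $w$, the projector onto its row space has $\mathbb E\|\Pi w\|^2\le\hat d/d$. By Markov's inequality, success with probability $1/2$ needs $\hat d\ge d/4$.

**(c)** Let
$$f_0=\frac{\sqrt e}2\sum_{l=1}^d\big(K(\cdot,e_l)+K(\cdot,-e_l)\big)-\Big(d+\frac12\Big)K(\cdot,0).$$
Its coefficients have absolute sum at most $3d$. Moreover
$$e^{\|x\|^2/2}f_0(x)=\sum_l(\cosh x_l-1)-\frac12=\frac{\|x\|^2-1}2+\operatorname{rem}(x),\qquad \operatorname{rem}\ge0 .$$
Reading off the Fock norm gives $\|f_0\|^2=\frac14+d(\cosh1-1)\le d$.

Put $a=100/\sqrt d$. Let $y$ be a uniform sign, and let $x\sim N(0,(1+ya)I/d)$. Given $y$, we have $\operatorname{Var}\|x\|^2\le8/d$ and $\mathbb E\operatorname{rem}\le1/d$. So for large $d$, with probability at least $0.99$,
$$\big|\|x\|^2-1-ya\big|\le a/2\qquad\text{and}\qquad\operatorname{rem}(x)\le a/8 .$$
On this event $yf_0(x)\ge a/(8e)\ge4/\sqrt d$. Thus $f_0/\sqrt d$ gives a $(4/d)$-instance, and the vote $f_0/(3d)$ gives a $d^{-3/2}$-instance.

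On the row space of any $W$, the two class distributions have KL divergence at most
$$\frac{\hat d}2\Big(\frac{1+a}{1-a}-1-\log\frac{1+a}{1-a}\Big)\le4\hat da^2 .$$
Error $1/4$ needs total variation distance at least $1/2$. Pinsker's inequality then gives $\hat d\ge1/(8a^2)=\Omega(d)$. ∎

### B.2. Proof of Theorem 4

Continuous positive solutions of $\psi(a+b)=\psi(a)\psi(b)$ are exponentials. So there are $a,b>0$ with $\psi(a+b)/\psi(b)\ne\psi(a)$. Choose $\tau$ strictly between these two numbers, and let
$$f(x)=\frac{\psi(\|x-\sqrt a\,e_1\|^2)-\tau\,\psi(\|x\|^2)}{1+\tau}.$$
This is a vote for the given kernel. It takes one nonzero value at $0$, and a value of the opposite sign at every $\sqrt b\,e_l$ with $l\ge2$. Neither value depends on $d$.

Put half the mass at $0$ and spread the rest uniformly over these $d-1$ points, with labels $\operatorname{sign}f$. A classifier with error at most $1/4$ must be correct at $0$. It then errs at $\sqrt b\,e_l$ for every coordinate $l$ that it ignores. So it depends on at least $(d-1)/2$ coordinates.

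For the Gaussian kernel with an offset, the same argument applies to $K(x,0)-\tau$ with $e^{-b/2}<\tau<1$. ∎
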